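# Approximating Average Happiness in High Dimensions: Tight Bounds for Log-Concave Weights and Doubly Exponential Bounds for Uniform Weights, under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An Average Regret Minimizing Set (ARMS) consists of $r$ records chosen from a database of $n$ records with $d$ nonnegative attributes. It maximizes the average happiness: the expected ratio between a random user's best score in the set and best score in the database. The greedy algorithm achieves a factor $1-1/e$, which is optimal for arbitrary distributions of users unless P = NP. That lower bound does not apply to natural distributions, such as linear utilities with uniformly random weights.

We study linear utilities with $d$ unbounded. Our main result is that, under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves a factor $1-c/\ln r$ for log-concave weights. Greedy matches this up to the constant $c$, and the optimal running time of a $(1-\varepsilon)$-approximation is $(nd)^{2^{\Theta(1/\varepsilon)}}$. For weights uniform on the simplex, we give a randomized scheme running in time $2^{2^{O(1/\varepsilon)}}\mathrm{poly}(n,d)$ and prove that a factor $1-c/\ln^{3/2}r$ is NP-hard. Under ETH, a doubly exponential dependence on a power of $1/\varepsilon$ is therefore unavoidable.

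## 1 Introduction

A service that can display only a few of its records must choose them without knowing who will look. Regret Minimizing Sets (RMS) [19] model each user by a utility function and protect the user who is served worst. Average Regret Minimizing Sets (ARMS) [24] assume a distribution of users and optimize the mean.

Luenam, Chen and Wong [15] argued that these problems are best approximated through the happiness ratio, which is one minus the regret ratio. For the worst-case objective they found a dichotomy: there is an approximation scheme when $d$ is fixed, and no finite ratio otherwise unless P = NP. For the average objective they gave a greedy $(1-1/e)$-approximation, extending a result of Storandt and Funke [23].

This leaves open how hard average happiness is in high dimensions. If every user cares about a single attribute, ARMS contains maximum coverage, and $1-1/e$ is optimal [9]. The usual models of users are quite different. Weights are drawn uniformly from a simplex, a cube or the positive part of a ball, or from a truncated Gaussian. All of these distributions are log-concave. We obtain the following results for linear utilities on nonnegative data, where ETH always means the randomized version.

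1. **Tight hardness for log-concave weights.** Under ETH, a factor $1-c/\ln r$ cannot be achieved even in time $2^{\mathrm{poly}(r)}(nd)^{O(r^c)}$ (Theorem 3.3). Each hard instance uses a single explicit log-concave distribution.
2. **NP-hardness for uniform weights.** For the uniform distribution on the simplex, a factor $1-c/\ln^{3/2}r$ is NP-hard (Theorem 3.2).
3. **An efficient scheme for uniform weights.** The database can be reduced to $2^{\mathrm{poly}(r/\varepsilon)}$ candidates, independently of $n$ and $d$ (Theorem 4.2). This gives a scheme running in time $2^{2^{O(1/\varepsilon)}}\mathrm{poly}(n,d)$, which the first result excludes for general log-concave weights.

To make the tightness claims self-contained, we also prove that greedy achieves $1-O(1/\log r)$ for log-concave weights (Theorem 4.1). The table summarizes the outcome, with lower bounds under ETH.

| Weights | Best loss in polynomial time | Time for a factor $1-\varepsilon$ |
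|---|---|---|
| Arbitrary [9, 15] | $1/e$ | no polynomial-time scheme |
| Log-concave | $\Theta(1/\log r)$ | $(nd)^{2^{\Theta(1/\varepsilon)}}$ |
| Uniform | $\Omega(1/\log^{3/2}r)$ and $O(1/\log r)$ | between $2^{2^{\Omega(\varepsilon^{-2/3})}}$ and $2^{2^{O(1/\varepsilon)}}$, times $\mathrm{poly}(n,d)$ |

The difficulty in the lower bounds is geometric. Informally, under light-tailed weights two records compete for the same users only if their scores are very highly correlated. To encode a constraint system, we must therefore draw its graph in Euclidean space with short edges and few vertices near any one vertex. Expanders have no such drawing. We use a graph that has one, and show that any small constant fraction of faulty edges still leaves a polynomial fraction of its long routes intact. A PCP with polynomially small error needs no more than that.

Section 2 reviews related work. Section 3 defines the problem and proves the lower bounds. Section 4 gives the algorithms, and Section 5 concludes.

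## 2 Related Work

### 2.1 RMS and ARMS

RMS was introduced by Nanongkai et al. [19]. Agarwal et al. [1] give hardness results and bicriteria algorithms in fixed dimension. Zeighami and Wong [24] introduced ARMS, reduced it to a sample of users, and proved NP-hardness when the distribution is part of the input. The $1-1/e$ guarantees of [15, 23] come from submodularity [20]. The dataset reductions of [15] concern the worst-case objective and have size exponential in $d$. We know of no published hardness of approximation for ARMS with uniform or log-concave weights.

### 2.2 Expected Maxima

Choosing $r$ *independent* random variables to maximize their expected maximum admits approximation schemes [6, 16, 22]. Scores in ARMS are correlated, and correlation is the source of our hardness. De et al. [7] sparsify suprema of Gaussian processes, but they shift the selected variables, which ARMS does not permit.

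### 2.3 Tools

Moving a constraint system onto a prescribed graph by routing goes back to [8, 21]. Bafna, Minzer and Vyas [3] connected this to fault-tolerant routing. Our host graph is a $\mathbb Z_2$-homology cover, which Arzhantseva, Guentner and Špakula [2] used to construct coarsely non-amenable spaces that embed in Hilbert space. Lemma 3.3 is a quantitative comparison in the spirit of Slepian's lemma. Lemma 3.4 is a form of the classical Gumbel limit law. The dataset reduction uses representative families [17] and Harris's inequality [10].

## 3 ARMS and Hardness of Approximation

### 3.1 Problem Definition

| Symbol | Definition |
|---|---|
| $D$ | A dataset of $n$ points in $[0,1]^d$ |
| $r$ | The size budget, $r\ge2$ |
| $w\sim\Theta$ | A random weight vector in $\mathbb R^d_{\ge0}$ |
| $h_R$ | $\max_{p\in R}p\cdot w$, with $h_\emptyset=0$ |
| $\mathrm{OPT}$ | The largest $ahr(R)$ over sets of at most $r$ points |

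We assume that $h_D>0$ almost surely.

**Definition 1.** The average happiness ratio of $R\subseteq D$ is $ahr(R)=\mathbb E[h_R/h_D]$. The average regret ratio is $1-ahr(R)$.

**Definition 2.** The distribution $\Theta$ is *log-concave* if it has a log-concave density on some affine subspace. It is *uniform* if it is uniform on the simplex. It is *paired* if it is a product of standard exponential coordinates and coordinate pairs $(U,1-U)$, with $U$ uniform on $[0,1]$.

Uniform and paired distributions are log-concave. Scaling $w$ does not change $h_R/h_D$, so we always represent the uniform distribution by independent standard exponential coordinates.

*Example.* Let $D=\{(1,0),(0,1)\}$, let $R=\{(1,0)\}$, and let $\Theta$ be uniform. Then $ahr(R)=\frac12+\int_0^{1/2}\frac{a}{1-a}\,da=\ln 2$.

ETH states that 3SAT with $M$ clauses has no bounded-error randomized algorithm running in time $2^{o(M)}$ [11]. We prove our lower bounds for additive error. Since $\mathrm{OPT}\le1$, they also hold for multiplicative error.

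### 3.2 From Constraint Systems to Datasets

Both lower bounds follow from one reduction.

**Definition 3.** An *equality system* has a graph with $k$ vertices and maximum degree at most 6. Each vertex $x$ has a nonempty label set $\Sigma_x$. Each edge $f$ has a set $\Sigma_f$ of at least two symbols, and a map $\pi_{f,x}:\Sigma_x\to\Sigma_f$ for each of its ends $x$. A labeling *violates* $f$ if the two ends give different symbols. The system is *binary* if every $\Sigma_f$ is $\{0,1\}$.

**Definition 4.** A *$C_0$-layout* consists of an integer $L\ge1$ and distinct vectors $y_x\in\{0,\dots,L\}^J$, one for each vertex, such that:

- (L1) all $y_x$ have the same coordinate sum;
- (L2) if $xz$ is an edge, then $y_x-y_z$ is a difference of two standard basis vectors;
- (L3) $\sum_z e^{-C_0\|y_x-y_z\|^2}\le C_0$ for every $x$;
- (L4) $L^2\,|\mathrm{supp}(y_x)|\le C_0\ln k$ for every $x$.

Distinct vectors of a layout are at squared distance at least 2. Hence

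$$\sum_{v\ne x}e^{-t\|y_x-y_v\|^2}\le C_0e^{2C_0}\,e^{-2t}\qquad(t\ge C_0).\tag{1}$$

**Theorem 3.1.** *For every $C_0$ there are $c,C>0$ with the following property. From an equality system with $k\ge C$ vertices and a $C_0$-layout, one can build in polynomial time an ARMS instance with $k\le r\le k^C$. Its distribution is paired, and is uniform if the system is binary.*

*If the system is satisfiable and $C/\ln k\le\beta\le1$, then any set $R$ with $|R|\le r$ and $ahr(R)\ge\mathrm{OPT}-c\beta/\ln r$ yields, in polynomial time, a labeling that violates fewer than $\beta k$ edges.*

*Proof.* The instance consists of many independent copies of one *block*. Put

$$\alpha=10^{-4},\qquad q=1-\frac1{100L},\qquad m=AL^2,\qquad \kappa=\tfrac12m\ln^2q,$$

where $A\ge100$ is a large integer depending only on $C_0$. Then $\kappa=\Theta(A)$.

**Vertex variables.** For $j\in J$, let $G_j$ be the sum of $m$ fresh exponential coordinates. Define

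$$X_x=\sum_{j\in J}(1-q^{y_{xj}})\,G_j .$$

All coefficients lie in $[0,0.01]$.

**Edge variables.** In the general case, take a pair $(U_{f,s},\bar U_{f,s})=(U,1-U)$ for each edge $f$ and symbol $s$. In the binary case, take two exponential coordinates $U_{f,0},U_{f,1}$ and set $\bar U_{f,s}=U_{f,1-s}$.

Order the two ends of each edge. An end of $f$ with symbol $s$ receives the *bonus* $\alpha U_{f,s}$ if it is the first end, and $\alpha\bar U_{f,s}$ if it is the second.

**Scores.** For $a\in\Sigma_x$, let $S(x,a)$ be $X_x$ plus the bonuses of the symbols $\pi_{f,x}(a)$. Thus

$$X_x\le S(x,a)\le X_x+T_x .$$

Here $T_x=6\alpha$ in the general case, and $T_x$ is $\alpha$ times a sum of at most 12 exponentials in the binary case. In both cases $\mathbb Ee^{2T_x}\le1.01$, and the $T_x$ are independent of the $G_j$.

For a set $Q$ of pairs $(x,a)$, define

$$F(Q)=\mathbb E\max_{(x,a)\in Q}e^{S(x,a)},\qquad F(\emptyset)=0.$$

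By (L1), the number $u=\mathbb Ee^{X_x}=q^{-m\sum_jy_{xj}}\ge1$ does not depend on $x$. The next three lemmas analyze $F$. The constants hidden in their proofs do not depend on $A$.

**Lemma 3.1.** *For every probability vector $\lambda$ on the vertices there is $\theta\in[0.95,1.05]$ such that*

$$\mathbb E\exp\Big(\sum_x\lambda_xX_x\Big)=u\exp\Big(-\theta\kappa\sum_{\{x,z\}}\lambda_x\lambda_z\|y_x-y_z\|^2\Big).$$

*Proof.* Let $\zeta_j=y_{xj}\ln q$ with $x$ drawn from $\lambda$, so that $-1/99\le\zeta_j\le0$. Since $\mathbb Ee^{tG_j}=(1-t)^{-m}$, the left side equals $\prod_j(\mathbb E_\lambda e^{\zeta_j})^{-m}$.

By Taylor's theorem, $\ln\mathbb E_\lambda e^{\zeta_j}$ equals $\mathbb E_\lambda\zeta_j$ plus half the variance of $\zeta_j$ after tilting $\lambda$ by $e^{t\zeta_j}$, for some $t\in[0,1]$. The tilt changes probabilities, and hence variances, by a factor within $e^{\pm1/99}$. Summing over $j$ proves the claim. ∎

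We first show that selecting two labels at one vertex does not pay. Given $Q$, let $\hat Q$ be a labeling that uses a label from $Q$ at every vertex where $Q$ has one.

**Lemma 3.2.** *For large $A$, we have $F(Q)\le F(\hat Q)+\frac u4(|Q|-k)$. Moreover, $F(\hat Q)\ge ku/2$ and $F(Q)\le1.01\,ku$.*

*Proof.* Let $E_x$ be the event that $X_v+T_v\le X_x-1$ for all $v\ne x$. These events are disjoint. By Lemma 3.1 and (1),

$$\mathbb E[e^{X_x};E_x^c]\le\sum_{v\ne x}\mathbb Ee^{(X_x+X_v+T_v+1)/2}=O(ue^{-0.47\kappa})\le u/2 .$$

So $\mathbb E[e^{X_x};E_x]\ge u/2$, which gives $F(\hat Q)\ge ku/2$. Also $F(Q)\le\sum_x\mathbb Ee^{X_x+T_x}\le1.01\,ku$.

Suppose $Q$ has no label at $k_0$ vertices and several labels at $k_2$ vertices. Passing from $Q$ to $Q\cap\hat Q$ loses at most $\mathbb E[e^{X_x}(e^{T_x}-1)]\le u/4$ for each vertex $x$ with several labels. Passing from $Q\cap\hat Q$ to $\hat Q$ gains at least $(1-e^{-1})\mathbb E[e^{X_x};E_x]\ge u/4$ for each vertex $x$ with no label. Finally, $k_2-k_0\le|Q|-k$. ∎

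Now assign an arbitrary symbol to each end of each edge, and let $S_x$ be $X_x$ plus its bonuses. With $U,U'$ independent, the two bonuses on an edge are distributed as follows.

| | Equal symbols | Different symbols |
|---|---|---|
| General case | $\alpha(U,1-U)$ | $\alpha(U,1-U')$ |
| Binary case | $\alpha(U,U')$ | $\alpha(U,U)$ |

Different edges are independent. So $\mathbb E\max_xe^{S_x}$ depends only on the set $I$ of edges whose symbols differ, and we call it $\varphi(I)$.

**Lemma 3.3.** *For large $A$ there is a constant $c_1>0$ such that $\varphi(I)\le\varphi(\emptyset)-c_1u|I|$.*

*Proof.* Fix $f=xz\in I$. It suffices to show that $\varphi(I\setminus f)-\varphi(I)\ge c_1u$.

Let $P_x,P_z$ be the scores of $x,z$ without their bonuses from $f$, and let $P=\max_{v\ne x,z}S_v$. These are independent of the variables of $f$. Put

$$\Psi(s,t)=\exp\max(P_x+s,\ P_z+t,\ P).$$

For $s\le s'$ and $t\le t'$, define

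$$\Delta=\Psi(s',t)+\Psi(s,t')-\Psi(s,t)-\Psi(s',t').$$

We have $\Delta\ge0$, because one of the first two terms equals $\Psi(s',t')$ and the other is at least $\Psi(s,t)$.

Symmetrizing in $U$ and $U'$ gives $\varphi(I\setminus f)-\varphi(I)=\frac12\mathbb E\Delta$. Here $\{s,s'\}=\{\alpha U,\alpha U'\}$. The set $\{t,t'\}$ is $\{\alpha-s',\alpha-s\}$ in the general case and $\{s,s'\}$ in the binary case.

With probability bounded below by an absolute constant, $s,t\le\alpha/4$ and $s',t'\ge3\alpha/4$. Suppose that this happens together with the independent event

$$E=\{\,|P_x-P_z|\le\alpha/8,\ \ P\le P_x\,\}.$$

Then

$$\Delta=e^{\min(P_x+s',\,P_z+t')}-\Psi(s,t)\ge e^{P_x}\big(e^{5\alpha/8}-e^{3\alpha/8}\big)\ge\tfrac\alpha4e^{P_x}.$$

It remains to bound $\mathbb E[e^{P_x};E]$ from below. Let $\bar X=(X_x+X_z)/2$. If $|P_x-P_z|\le\alpha/8$, then $P_x\ge\bar X-1$. Therefore

$$e\cdot\mathbb E[e^{P_x};E]\ \ge\ \mathbb E\big[e^{\bar X};|P_x-P_z|\le\tfrac\alpha8\big]-\sum_{v\ne x,z}\mathbb E\big[e^{\bar X};X_v+T_v>\bar X-1\big].\tag{2}$$

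By Lemma 3.1, the term for $v$ in the sum is at most

$$\mathbb Ee^{(X_x+X_z+X_v+T_v+1)/3}\le2u\exp\big(-0.95\,\kappa\,(4+\|y_x-y_v\|^2)/9\big).$$

By (1), the whole sum is $O(ue^{-0.63\kappa})$.

For the first term of (2), Lemma 3.1 gives $\mathbb Ee^{\bar X}\ge ue^{-0.53\kappa}$. Tilt the probability measure by $e^{\bar X}$. The edge variables are unaffected, and the $G_j$ become independent gamma variables of shape $m$ and rate $(q^{y_{xj}}+q^{y_{zj}})/2$. By (L2), $X_x-X_z$ is then distributed as

$$\frac{2(1-q)}{1+q}\,(G-G'),$$

where $G,G'$ are independent gamma variables of shape $m$ and rate 1. This law is symmetric and log-concave, with variance $\Theta(\kappa)$. For large $\kappa$, its density is therefore $\Omega(\kappa^{-1/2})$ on $[-2,2]$ (see [13]).

The bonuses shift $X_x-X_z$ by an independent amount, which lies in $[-1,1]$ with probability at least $1/2$. So the first term of (2) is $\Omega(u\kappa^{-1/2}e^{-0.53\kappa})$. For a large enough constant $A$, this is at least twice the sum. ∎

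**The dataset.** We now fix $A$, and allow constants to depend on it. By (L4),

$$\mathbb E\max_{x,a}e^{2S(x,a)}\le1.01\sum_x0.98^{-m|\mathrm{supp}(y_x)|}\le k^{C_1}$$

for an integer constant $C_1$. Take $B=k^{4C_1}$ independent blocks, and give block $b$ one further exponential coordinate $Z_b$. For each block $b$ and pair $(x,a)$, create the point whose score is $Z_b+S_b(x,a)$. Its coordinates are rationals in $[0,1]$. Labels that give the same point may be identified. Set $r=Bk$.

Let $R_b$ be the part of $R$ in block $b$. Put $W(R)=\sum_bF(R_b)$ and $\ell=\ln W(D)$. Since $B\le W(D)\le B^2$, we have $\ell=\Theta(\ln r)=\Theta(\ln k)$.

**Lemma 3.4.** *If $W(R)\ge Bku/8$, then $\mathbb E(h_R-\ln W(R))^2=O(1)$ and*

$$1-ahr(R)=\frac1\ell\ln\frac{W(D)}{W(R)}+O(\ell^{-2}).$$

*Proof.* Let $Y_b=\max_{R_b}e^{S_b}$, so that $\mathbb EY_b=F(R_b)$ and $\mathbb EY_b^2\le B^{1/4}$. Some point of $R_b$ scores above $t$ with probability $p_b=\mathbb E\min(1,Y_be^{-t})$. Both $|p_b-F(R_b)e^{-t}|$ and $p_b^2$ are at most $B^{1/4}e^{-2t}$.

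We have $\Pr[h_R\le t]=\prod_b(1-p_b)$ and $W(R)\ge B$. It follows that

$$\big|\Pr[h_R-\ln W(R)\le s]-\exp(-e^{-s})\big|\le2B^{-3/4}e^{-2s}.$$

For $s\le-\frac14\ln B$, both distribution functions are $O(B^{-1/4})$ by monotonicity. The first one vanishes for $s<-2\ln B$, because $h_R\ge0$. Integrating, the first two moments of $h_R-\ln W(R)$ are within $O(B^{-1/5})$ of those of the standard Gumbel law.

The same holds for $D$, and $W(D)/W(R)\le9$ by Lemma 3.2. Hence

$$\mathbb E[h_D-h_R]=\ln\frac{W(D)}{W(R)}+O(B^{-1/5}),$$

and both $\mathbb E(h_D-h_R)^2$ and $\mathbb E(h_D-\ell)^2$ are $O(1)$. Now write

$$\frac{h_D-h_R}{h_D}=\frac{h_D-h_R}{\ell}+\frac{h_D-h_R}{h_D}\cdot\frac{\ell-h_D}{\ell}.$$

On the event $h_D\ge\ell/2$, the last term contributes $O(\ell^{-2})$ by Cauchy–Schwarz. Off this event the term lies in $[0,1]$, and this happens with probability $O(\ell^{-2})$ by Chebyshev's inequality. ∎

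We can now finish the proof of the theorem. Let $R^*$ use a satisfying labeling in every block, so that $W^*:=W(R^*)=B\varphi(\emptyset)\ge Bku/2$. Given $R$, we output the best of the labelings $\hat R_b$.

Suppose that each of them violates at least $\beta k$ edges. Since $\sum_b(|R_b|-k)\le0$, Lemmas 3.2 and 3.3 give

$$W(R)\le W^*-c_1\beta Bku\le(1-c_2\beta)W^*$$

for a constant $0<c_2\le1/2$. If $W(R)<W^*/4$, add points, ignoring the budget, until $W(R)$ first reaches $W^*/4$. Each point adds at most $1.01u$, so $W(R)\le(1-c_2\beta)W^*$ still holds, and $ahr(R)$ has not decreased. Lemma 3.4 gives

$$\mathrm{OPT}-ahr(R)\ge ahr(R^*)-ahr(R)\ge c_2\beta/\ell-O(\ell^{-2}).$$

For $\beta\ge C/\ln k$ this exceeds $c\beta/\ln r$, which is a contradiction. ∎

### 3.3 NP-Hardness for Uniform Weights

**Theorem 3.2.** *There is $c>0$ such that, for uniform $\Theta$ with $d$ part of the input, it is NP-hard to find at most $r$ points with $ahr(R)\ge\mathrm{OPT}-c/\ln^{3/2}r$.*

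*Proof.* Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses [9].

Take such a formula with $M$ clauses, and let $L=\lceil\sqrt{2\ln M}\rceil$. In the clause–variable incidence graph, replace every edge by a path with $L$ edges. The new graph has $k$ vertices, with $M\le k\le5ML$.

A clause is labeled by one of its satisfying assignments, and every other vertex by a bit. Each edge compares the values that its ends give to the variable of its path. This system is binary, and it is satisfiable if the formula is. A labeling with fewer than $\delta M$ violations falsifies fewer than $\delta M$ clauses.

Let $J$ be the set of original vertices. Place the $t$-th vertex of the path from $i$ to $j$ at $(L-t)e_i+te_j$. Conditions (L1), (L2) and (L4) are immediate.

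For (L3), fix $x$. The vectors whose support meets that of $y_x$ lie on at most ten paths. Each path is an arithmetic progression with step length $\sqrt2$, so it contributes $O(1)$ to $\sum_ze^{-\|y_x-y_z\|^2}$. Every other vector is at squared distance at least $L^2\ge\ln k$, so these contribute at most 1 in total.

Now apply Theorem 3.1 with $\beta=\delta/(5L)=\Theta(1/\sqrt{\ln r})$. ∎

**Corollary 3.2.1.** *Under ETH, ARMS with uniform weights has no $(1-\varepsilon)$-approximation scheme running in time $2^{2^{o(\varepsilon^{-2/3})}}\mathrm{poly}(n,d)$.*

*Proof.* With $\varepsilon=c/\ln^{3/2}r$, the running time would be $2^{r^{o(1)}}\mathrm{poly}(n,d)$, and the reduction from 3SAT is polynomial. ∎

*Remark.* Theorem 3.2 also holds under the convention of [15] that every attribute attains the value 1. In the instance above, $u\ge k$ and $d=O(Bk\ln k)$. So every set covered by Lemma 3.4 has $\ln W(R)\ge\ln d+\frac12\ln k$. Its score $h_R$ then exceeds all coordinates of $w$ with probability $1-O(\ell^{-2})$. Adding the $d$ unit vectors to $D$, and any of them to $R$, changes $ahr(R)$ by only $O(\ell^{-2})$.

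### 3.4 Tight Hardness for Log-Concave Weights

Subdividing the edges cost a factor $\sqrt{\ln k}$ in the gap. We now construct a graph that has a layout and supports a constant gap.

Let $\Gamma_0$ be a connected 6-regular graph on $N$ vertices, with second eigenvalue at most $2\sqrt5$ and girth $g=\Omega(\log N)$. Such graphs can be constructed with $N$ within a constant factor of any large target [14]. Fix a root $i_0$.

The vertices of $\Gamma$ are the edge sets $x$ of $\Gamma_0$ whose odd-degree vertices form $\{i_0\}\triangle\{i\}$ for some vertex $i$. We write $i=\mathrm{end}(x)$. We join $x$ to $x\triangle\{e\}$ for each edge $e$ at $\mathrm{end}(x)$. The cycle space of $\Gamma_0$ has dimension $2N+1$, so $\Gamma$ is 6-regular with $k=N2^{2N+1}$ vertices.

**Lemma 3.5.** *The graph $\Gamma$ has a $C_0$-layout for an absolute constant $C_0$.*

*Proof.* Take $L=1$, and let $y_x$ be the indicator vector of $x$ followed by that of its complement. Conditions (L1), (L2) and (L4) hold, and $\|y_x-y_z\|^2=2|x\triangle z|$.

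The set $x\triangle z$ is an edge-disjoint union of cycles and a possibly empty path starting at $\mathrm{end}(x)$. There are at most $6^j$ such paths of length $j$, and at most $N6^j$ cycles of length $j$. For a small absolute constant $\theta>0$, the girth bound therefore gives

$$\sum_z\theta^{|x\triangle z|}\le\sum_{j\ge0}(6\theta)^j\cdot\exp\Big(N\sum_{j\ge g}(6\theta)^j\Big)\le4 .$$

This proves (L3). ∎

**Lemma 3.6.** *For every $\eta\in(0,1)$ there is $\delta\in(0,1)$ such that the following holds for large $N$. Given vertices $x,z$ of $\Gamma$, one can sample in time $\mathrm{poly}(k)$ a route, which is either a walk from $x$ to $z$ or a failure. For independent uniform $x$ and $z$:*

1. *each vertex lies on the route with probability $O_\eta(\ln^2k/k)$;*
2. *for each set $I$ of at most $\delta k$ edges, the route is a walk avoiding $I$ with probability at least $k^{-\eta}$.*

*Proof.* Let $P$ be the lazy random walk on $\Gamma$, which stays in place with probability $1/2$. We first find an even $t=O_\eta(\ln k)$ such that

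$$P^t(x,z)\le k^{-1+\eta/2}\quad\text{for all }x,z.\tag{3}$$

Give the edges of $\Gamma_0$ independent uniform signs $\chi_e$. Let $P_\chi$ be the lazy walk matrix of $\Gamma_0$ with each off-diagonal entry multiplied by the sign of its edge. It is positive semidefinite and has norm at most 1.

A walk on $\Gamma$ is a walk on $\Gamma_0$ that records the parity with which each edge is used. Fourier inversion therefore gives

$$P^t(x,z)=\mathbb E_\chi\Big[P_\chi^t(\mathrm{end}(x),\mathrm{end}(z))\prod_{e\in x\triangle z}\chi_e\Big]\le\mathbb E_\chi\|P_\chi\|^t .$$

Suppose that $\|P_\chi\|>1-\tau$ for a small $\tau$. Then some unit vector $\psi$ satisfies $\sum_{ij}(\psi_i-\chi_{ij}\psi_j)^2<12\tau$, where the sum is over edges. By the spectral gap, $|\psi|$ is within squared distance $O(\tau)$ of a constant vector. So $|\psi_i|\ge1/(2\sqrt N)$ for all but $O(\tau N)$ vertices.

An edge between two such vertices contributes at least $1/N$ to the sum unless $\chi_{ij}=\mathrm{sgn}\,\psi_i\cdot\mathrm{sgn}\,\psi_j$. Hence $\chi$ agrees with a product of vertex signs on all but $O(\tau N)$ edges. For small $\tau=\tau(\eta)$, at most $2^{N+\eta N/2}$ of the $2^{3N}$ signings have this property.

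With $t=2\lceil\tau^{-1}\ln k\rceil$ we obtain $P^t(x,z)\le2^{-2N+\eta N/2}+1/k$. This implies (3) for large $N$.

Let the route be a $t$-step lazy walk from $x$, conditioned to end at $z$. It is a failure if $P^t(x,z)=0$.

Translations by the cycle space are automorphisms of $\Gamma$ that preserve the distribution of the route. Their orbits have size $k/N$. So each vertex is visited with probability at most $(t+1)N/k$, which proves the first claim.

For the second, let $\tilde P$ be $P$ with the entries of $I$ set to zero. Then $\mathbf 1^\top\tilde P\mathbf 1\ge(1-\delta)k$. Since $\tilde P$ is symmetric and $t$ is even, Jensen's inequality gives $\mathbf 1^\top\tilde P^t\mathbf 1\ge(1-\delta)^tk$, a case of the Blakley–Roy inequality [5]. By (3), the probability in question is

$$\frac1{k^2}\sum_{P^t(x,z)>0}\frac{\tilde P^t(x,z)}{P^t(x,z)}\ \ge\ k^{-\eta/2}(1-\delta)^t .$$

This is at least $k^{-\eta}$ for a small constant $\delta$. ∎

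We combine these routes with a PCP of low error. A *label cover* instance has left and right variables. Each constraint requires a given function of one left variable's label to equal one right variable's label.

**Fact (Moshkovitz and Raz [18]).** *There is a constant $b\ge1$ such that, for every $\epsilon_0\in(0,1/2)$, which may depend on $M$, 3SAT with $M$ clauses reduces to label cover as follows. There are at most $M^{1+o(1)}\epsilon_0^{-b}$ variables and constraints, and labels have at most $\epsilon_0^{-b}$ bits. A satisfiable formula gives a satisfiable instance. Otherwise, no labeling satisfies more than an $\epsilon_0$ fraction of the constraints. The reduction takes time polynomial in $M$, $1/\epsilon_0$ and the alphabet sizes.*

**Theorem 3.3.** *Assume ETH. There is an absolute constant $c>0$ such that, for every constant $K$, no algorithm running in time $2^{r^K}(nd)^{O(r^c)}$ finds at most $r$ points with*

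$$ahr(R)\ge\mathrm{OPT}-\frac c{\ln r}$$

*on all instances with a paired distribution.*

*Proof.* Let $\eta=1/(20b)$, and let $\delta$ come from Lemma 3.6. Let $c',C$ be the constants of Theorem 3.1 for the layout of Lemma 3.5. Set $c=\min(c'\delta,\frac1{4C})$, and suppose the algorithm exists for some $K\ge1$.

Given a formula with $M$ clauses, choose $\Gamma$ so that

$$M^{\Omega(1)}\le k\le M^{\min(1/10,\ 1/(2CK))}.$$

Apply the Fact with $\epsilon_0=k^{-2\eta}$, so that $\epsilon_0^{-b}=k^{1/10}$. Let $\mu$ be the number of constraints.

We accept only if we find a labeling that satisfies more than $\epsilon_0\mu$ of them. An unsatisfiable formula is thus never accepted, and we may assume from now on that the formula is satisfiable.

**Removing large degrees.** Call a variable *heavy* if it occurs in more than $\mu/\sqrt M$ constraints, and *light* otherwise. There are at most $2\sqrt M$ heavy variables, so we can try all of their at most $2^{M^{0.6}}$ labelings. Consider a guess that extends to a satisfying labeling. Restrict each light variable to the labels consistent with the guess. Every constraint with a heavy variable is then satisfied automatically.

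**Routing.** Place each light variable at an independent uniform vertex of $\Gamma$, its *host*. For each constraint between light variables, use an independent random seed to sample a route from the left variable's host to the right variable's host. We track two kinds of counts:

- for each vertex, the number of routes through it;
- for each edge set $I$, the number of routes that are walks avoiding $I$.

Changing a host changes a count by at most the degree of that variable, and changing a seed changes it by at most 1. The squares of these bounds sum to at most $3\mu^2/\sqrt M$. By McDiarmid's bounded differences inequality, a count deviates from its mean by more than $\mu/k$ with probability at most

$$2\exp\big(-2\sqrt M/(3k^2)\big)\le2e^{-2k^3/3}.$$

There are only $2^{3k}$ edge sets. Using Lemma 3.6, and a Chernoff bound for the hosts, the following hold with probability $1-o(1)$.

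- (a) Each vertex hosts at most $M^{1+o(1)}k^{-9/10}$ variables and lies on at most that many routes.
- (b) For every $I$ with $|I|\le\delta k$, at least $k^{-\eta}\mu/2>\epsilon_0\mu$ constraints have either a heavy variable or a route that is a walk avoiding $I$.

**The equality system.** A label of a vertex $x$ lists an allowed label for each variable hosted at $x$. It also lists a *message*, from the right alphabet, for each route through $x$.

If a route starts at $x$, its message must be the prescribed function of the left variable's label. If it ends at $x$, its message must be the right variable's label. An edge compares the messages of all routes that visit both of its ends. We abandon a guess if (a) fails or a label set is empty.

For the correct guess the system is satisfiable. By (a), its labels have at most $M^{1+o(1)}k^{-4/5}\le M/\sqrt k$ bits. Theorem 3.1 therefore gives an ARMS instance with $nd\le2^{O(M/\sqrt k)}$ and $r\le k^C$.

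Run the assumed algorithm, and apply Theorem 3.1 with $\beta=\delta$. We obtain a labeling whose set $I$ of violated edges has size less than $\delta k$. A route that avoids $I$ carries the same message from start to end, so its constraint is satisfied. By (b), we accept.

The total time is $2^{M^{0.6}}\cdot2^{\sqrt M}\cdot2^{O(M/k^{1/4})}=2^{o(M)}$, which contradicts ETH. ∎

Setting $\varepsilon=c/\ln r$ gives the following.

**Corollary 3.3.1.** *Under ETH, ARMS with log-concave weights has no $(1-\varepsilon)$-approximation scheme running in time $2^{2^{O(1/\varepsilon)}}(nd)^{2^{o(1/\varepsilon)}}$.*

## 4 Dataset Reduction and Approximation Schemes

In this section, algorithms have sample access to $\Theta$ and succeed with probability at least $0.9$. All hidden constants are absolute.

Choose for each attribute a point that maximizes it. The scores of these $d$ points sum to at least $h_D$, so $\mathrm{OPT}\ge1/d$. By Hoeffding's inequality, $O(rd^2\rho^{-2}\log n)$ samples therefore estimate the happiness of all sets of at most $r$ points to within $\rho\cdot\mathrm{OPT}$.

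We also need to control the denominator $h_D$. Let $H=\mathbb Eh_D$ and $\sigma=\max_{p\in D}\mathbb E[p\cdot w]$.

**Lemma 4.1.** *If $\Theta$ is log-concave, then $\sigma/H\le40\,\mathrm{OPT}$. Moreover, for $0<\delta\le1/2$,*

$$\Pr\big[h_D\notin[\delta H,\,H/\delta]\big]=O(\sqrt\delta)\cdot\mathrm{OPT}.$$

*Proof.* A log-concave variable is at least its mean with probability at least $1/e$ [13]. Also $\Pr[h_D>4H]\le1/4$. So the point that attains $\sigma$ has happiness at least $(\frac1e-\frac14)\frac{\sigma}{4H}\ge\frac{\sigma}{40H}$.

We bound the probability in two ways. Latała's inequality [12] states that $\Pr[\|w\|\le\delta\,\mathbb E\|w\|]=O(\delta)$ for every seminorm and every log-concave $w$. Applied to $\max_p|p\cdot w|$, and combined with Markov's inequality, it gives the bound $O(\delta)$.

The Kannan–Lovász–Simonovits inequality, recently proved [4], states that a 1-Lipschitz function of an isotropic log-concave vector has variance $O(1)$. Hence $\mathrm{Var}\,h_D=O(\max_p\mathrm{Var}(p\cdot w))$. This is $O(\sigma^2)$, since each score is nonnegative and log-concave. Chebyshev's inequality gives the bound $O(\sigma^2/H^2)$.

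The geometric mean of the two bounds proves the claim. ∎

This is our only use of [4]. For uniform and paired distributions, the variance bound is the classical Poincaré inequality for product measures.

### 4.1 The Greedy Algorithm

The algorithm of [15] draws a sample of users and repeatedly adds the point that most increases the sample happiness.

**Theorem 4.1.** *For log-concave $\Theta$, the greedy algorithm on $O(d^2r^5\log n)$ samples is a $(1-O(1/\log r))$-approximation.*

*Proof.* We may assume that $r$ is large. Let $T$ be optimal, let $R_s$ be the first $s$ greedy points, and let $S=T\cup R_r$. Put $\Delta_s=1-ahr(R_s)/\mathrm{OPT}$. Let $\gamma_s\mathrm{OPT}$ be the largest true gain from adding one point to $R_s$.

The sample guarantees that $\Delta_s-\Delta_{s+1}\ge\gamma_s-r^{-2}$. The $\gamma_s$ are nonincreasing, so $\gamma_s\le3/r$ for $r/2\le s<r$. Fix such an $s$.

Let $a_i=2^iH/r$ for $0\le i\le\lceil2\log_2r\rceil$. Let $\nu_i$ be the restriction of $\Theta$ to the convex set $\{h_D\le a_i\}$, divided by $a_i$. Each $\nu_i$ is log-concave. The density of $\sum_i\nu_i$ with respect to $\Theta$ is at most $2/h_D$ everywhere, and at least $1/(2h_D)$ where $H/r\le h_D\le rH$.

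The numbers $m_i=\int h_S\,d\nu_i$ thus sum to at most $4\,\mathrm{OPT}$. Those below $\mathrm{OPT}/\sqrt r$ sum to $O(r^{-1/2}\log r)\,\mathrm{OPT}$.

Consider any other index $i$, and put $\bar m_i=m_i/\nu_i(\mathbb R^d)$. For $p\in T$, define

$$\Phi_{p,i}(t)=\int\big(p\cdot w-h_{R_s}-t\,\bar m_i\big)_+\,d\nu_i .$$

The integrand is the positive part of a concave function of $(w,t)$. So $\Phi_{p,i}$ is log-concave, by Prékopa's theorem on marginals. We have

$$\Phi_{p,i}(-2)\ge m_i\ge\mathrm{OPT}/\sqrt r,\qquad\sum_i\Phi_{p,i}(0)\le2\gamma_s\mathrm{OPT}\le6\,\mathrm{OPT}/r.$$

For $t\ge0$, log-concavity gives

$$\Phi_{p,i}(t)\le\Phi_{p,i}(0)\Big(\frac{\Phi_{p,i}(0)}{\Phi_{p,i}(-2)}\Big)^{t/2}\le\Phi_{p,i}(0)\,r^{-t/5}.$$

Also $\int(h_T-h_{R_s})_+\,d\nu_i\le t\,m_i+\sum_{p\in T}\Phi_{p,i}(t)$. Summing over $i$, and applying Lemma 4.1 with $\delta=1/r$, we get

$$\Delta_s\le r^{-1/3}+8t+4r\gamma_s\,r^{-t/5}.$$

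If $\Delta_r<4r^{-1/3}$, we are done. Otherwise take $t=\Delta_s/16$ and put $x_s=\Delta_s\ln r/80$. Then $\gamma_s\ge\Delta_se^{x_s}/(16r)\ge2r^{-2}$, and so $x_s-x_{s+1}\ge x_se^{x_s}/(32r)$. Therefore

$$e^{-x_{s+1}}-e^{-x_s}\ge e^{-x_s}(x_s-x_{s+1})\ge\frac{x_r}{32r}.$$

Summing over at least $r/3$ values of $s$ gives $x_r\le96$. Hence $\Delta_r=O(1/\log r)$. ∎

### 4.2 A Dataset Reduction Scheme for Uniform Weights

Now let $w$ have independent exponential coordinates, so that $\sigma=\max_p\|p\|_1$. A nonnegative point has few large coordinates, and its small coordinates contribute almost a constant to its score. The scheme exploits this.

**Reduction Scheme.** Given $\varepsilon\le1/2$, let $\tau=1/\lceil r^3/\varepsilon^6\rceil$.

1. Let $p^*$ be a best point of $D$ for $w$. The numbers $c_i=\mathbb E[p^*_iw_i/h_D]$ sum to 1. Estimate each of them to within $\tau^2/2$ by sampling, and let $J$ be the set of coordinates whose estimate is at least $\tau^2$. Then $|J|\le2/\tau^2$, and $c_i\le2\tau^2$ for $i\notin J$.
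2. Obtain $\tilde p$ by rounding each coordinate of $p$ down to a multiple of $\tau\sigma$. Obtain $b_p$ by rounding $\|p-\tilde p\|_1$ in the same way.
3. The *footprint* of $p$ is the set of pairs $(i,\tilde p_i)$ with $i\notin J$ and $\tilde p_i>0$. It has at most $1/\tau$ elements. The *type* of $p$ consists of $b_p$, the restriction of $\tilde p$ to $J$, and the multiset of values in the footprint.
4. For each type, build a search tree of depth $r/\tau^2$. Every node has a set of forbidden pairs, which is empty at the root. The node selects a point of this type whose footprint avoids those pairs, if one exists. For each pair in that footprint, it has a child that also forbids that pair.
5. Return the set $D'$ of all selected points.

**Theorem 4.2.** *For uniform $\Theta$, the scheme runs in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(n,d)$ and returns at most $2^{\mathrm{poly}(r/\varepsilon)}$ points. Some set of at most $r$ of them has happiness at least $(1-O(\varepsilon))\mathrm{OPT}$, measured against $D$.*

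*Proof.* There are $2^{\mathrm{poly}(1/\tau)}$ types, and each tree has at most $(1+1/\tau)^{r/\tau^2}$ nodes. This gives the size and the running time.

Let $\delta=\varepsilon^2$, and define

$$\phi=\frac1{\max(h_D,\delta H)},\qquad s_p=\tilde p\cdot w+b_p,\qquad V(R)=\mathbb E\big[\phi\max_{p\in R}s_p\big].$$

The variable $(p-\tilde p)\cdot w$ has variance at most $\tau\sigma^2$, so $\mathbb E|s_p-p\cdot w|\le2\sqrt\tau\sigma$. For $|R|\le r$, Lemma 4.1 then gives

$$|V(R)-ahr(R)|\le\Pr[h_D<\delta H]+\frac{2r\sqrt\tau\,\sigma}{\delta H}=O(\varepsilon)\,\mathrm{OPT}.$$

It therefore suffices to replace any $p\in R$ by some $p'\in D'$ at a cost of $O(\varepsilon/r)\,\mathrm{OPT}$ in $V$.

**Choosing the replacement.** Call a pair $(i,v)$ *bad* if $i$ occurs in the footprint of a point of $R\setminus\{p\}$ and $v\ne\tilde p_i$. Here $v$ ranges over the positive multiples of $\tau\sigma$ up to $\sigma$. There are at most $r/\tau^2$ bad pairs, and the footprint of $p$ has none.

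Descend the tree for the type of $p$, always forbidding a bad pair of the currently selected footprint. The point $p$ remains eligible, and no pair is forbidden twice. So we reach a point $p'\in D'$ of the same type whose footprint has no bad pair.

Let $I$ be the set of coordinates that occur in the symmetric difference of the two footprints. Then $|I|\le2/\tau$ and $\sum_{i\in I}c_i\le4\tau$.

**Removing $I$ from the denominator.** Let $\phi_I$ be $\phi$ evaluated with the coordinates in $I$ set to zero. Then

$$0\le\phi_I-\phi\le\frac1{\delta H}\sum_{i\in I}\frac{p_i^*w_i}{h_D}.$$

The last sum lies in $[0,1]$ and has mean at most $4\tau$. Hence $\|\phi_I-\phi\|_2\le2\sqrt\tau/(\delta H)$. Every rounded score has second moment at most $2\sigma^2$. By Cauchy–Schwarz, using $\phi_I$ in place of $\phi$ changes $V$, for any set of at most $r$ points, by

$$O\Big(\frac{\sqrt{r\tau}\,\sigma}{\delta H}\Big)=O(\varepsilon/r)\,\mathrm{OPT}.$$

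**Comparing the two points.** Condition on the coordinates outside $I$, which fixes $\phi_I$. Let $Y$ be the largest rounded score in $R\setminus\{p\}$, or 0 if that set is empty.

Since $p$ and $p'$ have the same type, $s_p$ and $s_{p'}$ have the same conditional distribution. Since $p'$ has no bad pair, $Y$ does not depend on any coordinate of $I$ used by $s_{p'}$. So $Y$ and $s_{p'}$ are conditionally independent. Finally, $Y$ and $s_p$ are increasing functions of independent variables. Harris's inequality [10] gives, conditionally and for every $t$,

$$\Pr[Y\le t,\ s_p\le t]\ge\Pr[Y\le t]\Pr[s_p\le t]=\Pr[Y\le t,\ s_{p'}\le t].$$

Thus $\mathbb E[\phi_I\max(Y,s_{p'})]\ge\mathbb E[\phi_I\max(Y,s_p)]$, and the replacement costs only $O(\varepsilon/r)\,\mathrm{OPT}$. ∎

### 4.3 Polynomial Time Approximation Schemes

**Theorem 4.3.** *The average happiness has a randomized $(1-\varepsilon)$-approximation running in time $n^{2^{O(1/\varepsilon)}}\mathrm{poly}(d)$ for log-concave weights, and in time $2^{2^{O(1/\varepsilon)}}\mathrm{poly}(n,d)$ for uniform weights.*

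*Proof.* If $r\ge e^{C/\varepsilon}$ for a large constant $C$, run the greedy algorithm and apply Theorem 4.1. Otherwise, evaluate every set of at most $r$ points on a sample with accuracy $\rho=\varepsilon/4$, and return the best. For uniform weights, first apply Theorem 4.2 with a small multiple of $\varepsilon$, and enumerate only subsets of $D'$. ∎

## 5 Conclusion and Future Work

For linear utilities with log-concave weights, we have determined the approximability of average happiness in unbounded dimension, up to constants and assuming ETH. The best polynomial-time ratio is $1-\Theta(1/\log r)$. Greedy selection for large budgets, combined with enumeration for small ones, gives an approximation scheme with the optimal form of running time. For uniform weights, the dependence on $\varepsilon$ can be taken out of the exponent of $n$, but under ETH it remains doubly exponential.

Two questions remain open. For uniform weights our bounds do not meet: the best polynomial-time loss lies between the orders $\log^{-3/2}r$ and $\log^{-1}r$. By Theorem 3.1, a constant-gap hardness result for satisfiable *binary* equality systems with a layout would close this gap. Also, the reduction of Theorem 3.3 takes subexponential time, and we do not know whether its threshold is NP-hard.
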